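\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,pgfplots}
\pgfplotsset{compat=1.12}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}

\title{A short proof of the Lindensj\"o--Lindskog theorem\\
on restricted dividends and capital injection\\
for a Wiener surplus process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The surplus of an insurance company is a Wiener process with positive drift.
Its owner may inject capital at a proportional cost, may let the company go
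bankrupt, and may pay dividends only out of the surplus above a given dividend
payout barrier. Lindensj\"o and Lindskog proved that it is optimal either
(i) to reflect the surplus at $0$ and at an upper barrier, or
(ii) to reflect it at an upper barrier and never inject capital.
They also determined the barriers and the parameters for which each alternative
applies. We give a short proof of their entire theorem. In every case the value
function is, below the barrier, a multiple of a translate of one fixed function
with convex derivative. A single verification therefore covers both
alternatives, and the intermediate value theorem supplies the translation.
The stochastic tools are It\^o's formula and the existence of reflected
processes.
\end{abstract}

\section{Introduction}\label{intro}

De Finetti \cite{deF} proposed to judge an insurance company by the expected
discounted dividends it can pay, instead of by its probability of ruin. The best
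dividend policy then depends on the rules under which the company operates.
Three of these matter here:
\begin{itemize}
\item whether the owner can supply new capital, and at what price;
\item whether the owner can decline to do so and accept bankruptcy;
\item whether a regulator forbids dividends when the surplus is small.
\end{itemize}
L{\o}kka and Zervos \cite{LZ} combined the first two features for a Wiener
process with drift. They found that the owner should rescue the company either
always or never. Paulsen \cite{Pau} treated the third feature in the absence of
capital injection.

Lindensj\"o and Lindskog \cite[Theorem 4.1]{LL} solved the problem with all
three features, for a Wiener process with positive drift and proportional
injection costs. When costs are low, rescue is optimal as long as the
\emph{dividend payout barrier} set by the regulator does not exceed a critical
level. Above that level, and whenever costs are high, it is optimal never to
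inject capital. Their proof has two candidate value functions, taken from two
restricted problems. Four lemmas \cite[Lemmas 3.2, 3.5, 6.1, 6.2]{LL}, one of
them with six parts, give the signs of these functions and their derivatives.
The verification is then completed in five cases. The values of barrier
strategies, a sign lemma for differential equations and the finiteness of the
moments of the bankruptcy time are quoted from other papers.

The purpose of the present paper is to give a simpler proof of the same theorem.
Let $\psi$ be an increasing solution of the underlying differential equation
with $\psi(0)=0$. We restrict $\psi$ to an interval $[a,c]$, move that interval
to the origin, and normalize the slope at the right endpoint to one. For a
suitable interval, each inequality needed in the verification follows in a line
or two from the positivity and convexity of $\psi'$. The three cases of the
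theorem differ only in the choice of interval. No restricted problem is solved,
no two value functions are compared, and none of the three quoted results is
needed as an input.

Section \ref{prev-lit} discusses earlier work and Section \ref{setup} states the
problem. Section \ref{aux} contains two lemmas, from which the main result,
Theorem \ref{main}, is deduced in Section \ref{solution}. A picture of the
argument is in Section \ref{graphs}, and Section \ref{concl} concludes.

\subsection{Previous literature}\label{prev-lit}

The closest work is \cite{LL}, and the theorem is due to its authors. We know of
no proof other than theirs. Statements, numbering and comparisons refer to their
preprint of February 2019. The journal version \cite{LL20}, which we have not
consulted, is described in \cite{GMRR} as treating a general diffusion. Our
argument uses constant coefficients.

Several ingredients of our proof are known. Verification by It\^o's formula
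follows \cite{SLG,LZ,LL}. The function $\psi$ is a multiple of the scale
function of the surplus process. Writing the value of a barrier strategy as
$\psi(x)/\psi'(b)$ and deducing optimality from the shape of $\psi'$ is standard
for L\'evy models \cite{APP,Loe}. For optional capital injection in such models,
where log-convexity plays a central role, see \cite{GK,LP}.

Without a dividend payout barrier, the values with and without capital injection
solve the same autonomous equation, with $f'=1$ and $f''=0$ at their respective
barriers. They are therefore translates of each other. We remember this
observation from the literature on corporate cash management, see e.g.\
\cite{DMRV}, and do not claim it. What we add is that translation still works
when the payout barrier binds, so that $f''=0$ is lost, and that it can replace
the case analysis of \cite{LL}.

Dichotomies for absolutely continuous dividends with a bound on the rate are
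proved in \cite{RRS,GMRR,MFRS}. In particular, \cite{MFRS} simplifies the proof
of \cite{RRS} for affine bounds by means of a common representation of two
restricted value functions. These papers have no dividend payout barrier, and
they proceed by solving and comparing two restricted problems.

\section{Problem formulation and preliminaries}\label{setup}

Let $W$ be a Wiener process with respect to a filtration satisfying the usual
conditions. Fix $\mu,\sigma,\alpha>0$, a cost factor $k>1$, a dividend payout
barrier $b_r\ge0$ and an initial surplus $x\ge0$. Given accumulated injections
$C$ and accumulated dividends $D$, the surplus and the bankruptcy time are
\[
X_t=x+\mu t+\sigma W_t+C_t-D_t,\qquad \tau=\inf\{t\ge0:X_t<0\}.
\]
We write $\Delta D_t=D_{t+}-D_t$ for jumps and $D^c$ for the continuous part,
and likewise for other processes. As in the proof in \cite{LL}, integrals
against $dC$ and $dD$ include the jumps at both endpoints.

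\begin{defi}\label{adm}
A strategy $(C,D)$ is \emph{admissible} if $C$ and $D$ are adapted,
non-decreasing and left-continuous, $C_0=D_0=0$, and
\begin{equation}\label{payout}
\int_0^\tau I_{\{X_t<b_r\}}\,dD_t=\int_0^\tau I_{\{X_{t+}<b_r\}}\,dD_t=0
\quad\text{a.s.}
\end{equation}
\end{defi}

The problem is to find an admissible strategy that attains
\begin{equation}\label{problem}
V(x;b_r)=\sup_{(C,D)}\E_x\Big(\limsup_{t\to\infty}P_t\Big),\qquad
P_t=\int_0^{\tau\wedge t}e^{-\alpha s}\,(dD_s-k\,dC_s),
\end{equation}
the supremum being over all admissible strategies.

\begin{rem}\label{rem-adm}
By \eqref{payout}, the surplus is at least $b_r$ both before and after a
dividend. In \cite{LL} the first requirement is part of the definition. The
second is stated as its consequence in Remark 2.3 there, and is used in the
proof. Since a lump sum could start above $b_r$ and end below it, we include
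both in the definition. The appendix shows that the theorem is false without
the second.
\end{rem}

Let $r_2<0<r_1$ be the roots of $\frac12\sigma^2r^2+\mu r-\alpha=0$. Their sum
is negative, so $r_2^2>r_1^2$. Costs are called \emph{low} if
\begin{equation}\label{low}
k\le\frac{r_1-r_2}
{r_1\big(r_2^2/r_1^2\big)^{\frac{r_1}{r_1-r_2}}
-r_2\big(r_2^2/r_1^2\big)^{\frac{r_2}{r_1-r_2}}},
\end{equation}
and \emph{high} if \eqref{low} holds with $\ge$ in place of $\le$. The solution
involves three levels $b^*$, $b^{**}$ and $\hat b$, the last only when costs are
low. They are given by
\begin{align}
b^*&=\frac{\log(r_2^2/r_1^2)}{r_1-r_2}>0,\label{b1}\\
r_1e^{-r_2b^{**}}-r_2e^{-r_1b^{**}}&=k(r_1-r_2),\qquad b^{**}>0,\label{b2}\\
r_1e^{r_1\hat b}-r_2e^{r_2\hat b}&=\frac{r_1-r_2}{k},
\qquad \hat b\ge b^{**}.\label{b3}
\end{align}
Existence and uniqueness of $b^{**}$ and $\hat b$ are part of
Lemma \ref{levels}.

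\subsection{Preliminaries}\label{prelim}

We use two standard facts. The first is the existence of barrier strategies for
each $b>0$. The \emph{upper barrier strategy} $\bar D^b$ has $C=0$ and
\[
D_t=\max_{0\le s\le t}(x+\mu s+\sigma W_s-b)^+,\qquad t>0.
\]
The \emph{double barrier strategy} $(C^0,D^b)$ is given by the Skorokhod map on
$[0,b]$, see \cite{KLRS}. Under either strategy, the only possible jump is
$\Delta D_0=(x-b)^+$, we have $X_t\le b$ for $t>0$, and $dD^c$ is carried by
$\{t:X_t=b\}$. Under the double barrier strategy, moreover, $X\ge0$ and $dC^0$
is carried by $\{t:X_t=0\}$. Both strategies are admissible if $b\ge b_r$.

The second fact is It\^o's formula for functions with an absolutely continuous
derivative \cite[Chapter IV, Theorems 70 and 71]{Pro}, applied to the
semimartingale $(X_{t+})$. Put
\[
\LL g=\tfrac12\sigma^2g''+\mu g'-\alpha g.
\]
Suppose $g\in\mathcal C^1(\mathbb R)$ is $\mathcal C^2$ except at one point,
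where $g''$ has finite one-sided limits. At that point let $g''$ denote the left
limit. Then for every bounded stopping time $T$,
\begin{equation}\label{ito}
\begin{split}
e^{-\alpha T}g(X_{T+})=g(x)
&+\int_0^Te^{-\alpha s}\Big(\LL g(X_s)\,ds
+g'(X_s)\,(\sigma\,dW_s+dC^c_s-dD^c_s)\Big)\\
&+\sum_{0\le s\le T}e^{-\alpha s}\big(g(X_{s+})-g(X_s)\big).
\end{split}
\end{equation}

\section{Two lemmas}\label{aux}

For $y\in\mathbb R$ let
\[
\psi(y)=e^{r_1y}-e^{r_2y},\qquad p(y)=\psi'(y)=r_1e^{r_1y}-r_2e^{r_2y}.
\]
Then $\LL\psi=0$ and $\psi(0)=0$. Since $r_2<0<r_1$, the function $p$ is
positive and strictly convex, and it tends to infinity as $y\to\pm\infty$.
Equation \eqref{b1} says that $p'(b^*)=0$. Hence $p$ is strictly decreasing on
$(-\infty,b^*]$ and strictly increasing on $[b^*,\infty)$. We use these facts
without further comment.

\subsection{The three levels}

The first lemma expresses \eqref{low}, \eqref{b2} and \eqref{b3} in terms
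of $p$.

\begin{lem}\label{levels}\leavevmode
\begin{enumerate}[label=(\Roman*)]
\item\label{lev1} Costs are low if and only if $p(0)\ge kp(b^*)$, and high if
and only if $p(0)\le kp(b^*)$.
\item\label{lev2} There is a unique $b^{**}$ satisfying \eqref{b2}, and
$p(b^*-b^{**})=kp(b^*)$.
\item\label{lev3} If costs are low, there is a unique $\hat b$ satisfying
\eqref{b3}. Moreover, $p(0)=kp(\hat b)$ and $b^{**}\le b^*\le\hat b$.
\end{enumerate}
\end{lem}

\begin{proof}
The right side of \eqref{low} is $p(0)/p(b^*)$, which gives \ref{lev1}.

With $K=r_1^2e^{r_1b^*}=r_2^2e^{r_2b^*}$ we have
$p(b^*-y)=K(e^{-r_1y}/r_1-e^{-r_2y}/r_2)$, so
\[
\frac{p(b^*-y)}{p(b^*)}=\frac{r_1e^{-r_2y}-r_2e^{-r_1y}}{r_1-r_2}.
\]
For $y\ge0$ the left side increases strictly from $1$ to $\infty$, and so equals
$k$ exactly once. This gives \ref{lev2}.

If costs are low, then $p(b^*-b^{**})=kp(b^*)\le p(0)$. Therefore
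$b^*-b^{**}\ge0$. Also, the equation in \eqref{b3}, which reads
$kp(\hat b)=p(0)$, has exactly one solution in $[b^*,\infty)$. The appendix
checks that it has none in $[b^{**},b^*)$, which completes \ref{lev3}.
\end{proof}

\subsection{One verification for both strategies}

\begin{lem}\label{verif}
Suppose that $0\le a<c$ and
\begin{equation}\label{window}
c=(a+b_r)\vee b^*,\qquad p(a)\le kp(c).
\end{equation}
Put $b=c-a$ and
\begin{equation}\label{g}
g(y)=\begin{cases}
\psi(a+y)/p(c), & y\le b,\\
\psi(c)/p(c)+y-b, & y>b.
\end{cases}
\end{equation}
\begin{enumerate}[label=(\Roman*)]
\item\label{ver1} If $a=0$, then $\bar D^b$ is optimal in \eqref{problem}.
\item\label{ver2} If $p(a)=kp(c)$, then $(C^0,D^b)$ is optimal in
\eqref{problem}.
\end{enumerate}
In both cases $V(x;b_r)=g(x)$.
\end{lem}

\begin{proof}
\emph{Step 1: three properties of $g$.} We have
$g'(y)=p((a+y)\wedge c)/p(c)$, so \eqref{ito} applies to $g$.
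\begin{enumerate}[label=(\alph*)]
\item\label{pa} \emph{$0<g'\le k$ and $g\ge0$ on $[0,\infty)$.}
On $[0,b]$ the function $g'$ is positive and convex, with $g'(0)\le k$ and
$g'(b)=1$. Beyond $b$ it equals $1$. Finally, $g(0)=\psi(a)/p(c)\ge0$.
\item\label{pb} \emph{$g'\ge1$ on $[b_r,\infty)$.}
By \eqref{window}, either $b=b_r$, in which case $g'=1$ there, or $c=b^*$, in
which case $c$ minimizes $p$.
\item\label{pc} \emph{$\LL g=0$ on $[0,b]$ and $\LL g\le0$ on $(b,\infty)$.}
The first claim follows from $\LL\psi=0$. Using it at $b$, together with
$c\ge b^*$, we get for $y>b$
\[
\LL g(y)=\mu-\alpha g(y)\le\mu-\alpha g(b)
=-\tfrac12\sigma^2\,p'(c)/p(c)\le0 .
\]
\end{enumerate}

\emph{Step 2: no strategy earns more than $g(x)$.} Let $(C,D)$ be admissible
and let $T=\tau\wedge t$. Adding $P_t$ to both sides of \eqref{ito} gives
\begin{equation}\label{identity}
P_t+e^{-\alpha T}g(X_{T+})=g(x)+M_t+R_t,
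\end{equation}
where $M_t=\sigma\int_0^Te^{-\alpha s}g'(X_s)\,dW_s$ and
\begin{align*}
R_t={}&\int_0^Te^{-\alpha s}\Big(\LL g(X_s)\,ds+(g'(X_s)-k)\,dC^c_s
+(1-g'(X_s))\,dD^c_s\Big)\\
&+\sum_{0\le s\le T}e^{-\alpha s}
\Big(g(X_{s+})-g(X_s)-(k\Delta C_s-\Delta D_s)\Big).
\end{align*}
Since $X$ is left-continuous and $X_0\ge0$, we have $X_s\ge0$ for $s\le T$. The
three integrals in $R_t$ are therefore non-positive, by \ref{pc}, by \ref{pa},
and by \ref{pb} with \eqref{payout}, respectively.

Consider a term of the sum. If $\Delta X_s\ge0$, then
$g(X_{s+})-g(X_s)\le k\Delta X_s$ by \ref{pa}. If $\Delta X_s<0$, then
$\Delta D_s>0$, so $X_{s+}\ge b_r$ by \eqref{payout}, and
$g(X_{s+})-g(X_s)\le\Delta X_s$ by \ref{pb}. Both bounds are at most
$k\Delta C_s-\Delta D_s$, and in both cases $X_{s+}\ge0$. Hence $R_t\le0$ and
$g(X_{T+})\ge0$, and \eqref{identity} yields $P_t\le g(x)+M_t$.

By \ref{pa}, $M$ is a martingale with $\E_xM_t^2\le\sigma^2k^2/(2\alpha)$. It
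converges almost surely to a variable $M_\infty$ with mean zero. Thus
$\limsup_tP_t\le g(x)+M_\infty$, and $V(x;b_r)\le g(x)$.

\emph{Step 3: the stated strategy earns $g(x)$.} Take the strategy in
\ref{ver1} or in \ref{ver2}. It is admissible because $b\ge b_r$. For
$0<s\le T$ the surplus lies in $[0,b]$, where $\LL g=0$. Dividends, including
the initial lump sum, are paid only within $[b,\infty)$, where $g'=1$. Capital
is injected only in case \ref{ver2} and only at $0$, where $g'(0)=p(a)/p(c)=k$.
Hence $R_t=0$.

Moreover, $e^{-\alpha T}g(X_{T+})\to0$ as $t\to\infty$. On $\{\tau=\infty\}$
this holds because $X$ is bounded. The event $\{\tau<\infty\}$ occurs only for
the strategy in \ref{ver1}, and on it $g(X_{\tau+})=g(0)=0$ because $a=0$. So
\eqref{identity} gives $P_t\to g(x)+M_\infty$, which has mean $g(x)$.
\end{proof}

\section{Solution to the main problem}\label{solution}

It remains to choose $a$ and $c$. The assumptions are those of
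Section \ref{setup}: $\mu,\sigma,\alpha>0$, $k>1$ and $x,b_r\ge0$, with
admissibility as in Definition \ref{adm}.

\begin{thm}[Main result; Lindensj\"o and Lindskog]\label{main}
Let $b^*$, $b^{**}$ and $\hat b$ be given by \eqref{b1}--\eqref{b3}.
Problem \eqref{problem} has the following solution.
\begin{enumerate}
\item[(I)] Let costs be low.
\begin{enumerate}
\item[(I.a)] For $b_r\le\hat b$, an optimal strategy is $(C^0,D^b)$ with
$b=b_r\vee b^{**}$. Under it, $\tau=\infty$ a.s.
\item[(I.b)] For $b_r\ge\hat b$, an optimal strategy is $\bar D^b$ with
$b=b_r\vee b^*$.
\end{enumerate}
\item[(II)] Let costs be high. For every $b_r$, an optimal strategy is
$\bar D^b$ with $b=b_r\vee b^*$.
\end{enumerate}
Under the strategies in (I.b) and (II), $\E_x(\tau^n)<\infty$ for all $x\ge0$
and $n\in\mathbb N$.
\end{thm}

The proof also gives one formula for the value in all cases.

\begin{cor}\label{value}
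With $b$ as in Theorem \ref{main},
\[
V(x;b_r)=\frac{\psi(a+x\wedge b)}{\psi'(a+b)}+(x-b)^+,
\]
where $a=0$ in cases (I.b) and (II), and in case (I.a)
\[
a=\frac1{r_1-r_2}\log\frac{r_2(1-ke^{r_2b})}{r_1(1-ke^{r_1b})}\ge0.
\]
\end{cor}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{value}]
We use Lemma \ref{levels} throughout.

\emph{Cases (I.b) and (II).} Take $a=0$ and $c=b_r\vee b^*$. In case (I.b) we
have $c\ge\hat b\ge b^*$, so $p(0)=kp(\hat b)\le kp(c)$. In case (II) we have
$p(0)\le kp(b^*)\le kp(c)$. Thus Lemma \ref{verif}\ref{ver1} applies.

\emph{Case (I.a).} Put $a^*=b^*-b^{**}\ge0$, so that $p(a^*)=kp(b^*)$. If
$b_r\le b^{**}$, then Lemma \ref{verif}\ref{ver2} applies with
$(a,c)=(a^*,b^*)$, and $b=b^{**}$.

Let $b^{**}<b_r\le\hat b$. For $a\in[0,a^*]$ we have $p(a)\ge kp(b^*)$, so there
is a unique $c(a)\ge b^*$ with $p(a)=kp(c(a))$. It depends continuously on $a$,
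because $p$ has a continuous inverse on $[b^*,\infty)$. The length $c(a)-a$
equals $\hat b$ at $a=0$ and $b^{**}$ at $a=a^*$. Hence it equals $b_r$ for some
$a$. Lemma \ref{verif}\ref{ver2} applies to this pair $(a,c(a))$, and $b=b_r$.

\emph{The value.} The formula for $V$ is \eqref{g}. The formula for $a$ is
obtained by solving $p(a)=kp(a+b)$ for $e^{(r_1-r_2)a}$.

\emph{The bankruptcy time.} Under $(C^0,D^b)$ we have $X\ge0$, so $\tau=\infty$.
Under $\bar D^b$ we have $X_{j+1}\le b+\mu+\sigma(W_{j+1}-W_j)$ for every
integer $j\ge1$. These upper bounds are independent, and each is non-negative
with the same probability $q<1$. Hence $\PP_x(\tau>m+1)\le q^m$ for all integers
$m\ge1$, and every moment of $\tau$ is finite.
\end{proof}

\subsection{Graphical illustration}\label{graphs}

Figure \ref{fig} shows the intervals $[a,c]$ for $\mu=0.04$, $\sigma^2=0.15$,
$\alpha=0.05$ and $k=1.1$. Costs are then low, with $b^{**}\approx0.52$,
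$b^*\approx0.75$ and $\hat b\approx1.35$. For small $b_r$ the interval ends at
the minimum of $p$. Once $b_r$ exceeds $b^{**}$, the interval has length $b_r$
and widens in both directions, keeping $p(a)/p(c)=k$. Its left endpoint reaches
$0$ when $b_r=\hat b$. After that only the right endpoint moves, and the
marginal value $p(0)/p(c)$ of capital at zero falls below its price $k$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\begin{axis}[width=11.5cm,height=6.5cm,xmin=-0.05,xmax=1.6,ymin=1.37,ymax=1.82,
xlabel={$y$},ylabel={$p(y)$},
legend style={at={(0.62,0.97)},anchor=north,font=\small}]
\addplot[thick,domain=0:1.55,samples=80,forget plot]
{0.59227*exp(0.59227*x)+1.12561*exp(-1.12561*x)};
\addplot[mark=*] coordinates {(0.229,1.5481) (0.7476,1.4074)};
\addlegendentry{$b_r\le b^{**}$}
\addplot[dashed,mark=square*,mark options={solid}]
coordinates {(0.15,1.5980) (1.0665,1.4528)};
\addlegendentry{$b_r\approx0.92$}
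\addplot[dotted,thick,mark=triangle*,mark options={solid}]
coordinates {(0,1.7179) (1.346,1.5617)};
\addlegendentry{$b_r=\hat b$}
\end{axis}
\end{tikzpicture}
\caption{The function $p$ and, for three choices of $b_r$, the chord from
$(a,p(a))$ to $(c,p(c))$. The horizontal length of a chord is the optimal
barrier.}\label{fig}
\end{figure}

\section{Conclusions and future research}\label{concl}

For a Wiener surplus process with positive drift, the two kinds of optimal
strategy belong to one family, indexed by the translation $a\ge0$. This number
has an economic meaning. The expression in Corollary \ref{value} equals
$G(x+a;b_r+a)$, where $G$ is the value without capital injection given in
\cite[Eq.\ (3.3)]{LL}. Access to new capital is thus worth as much as moving the
bankruptcy level from $0$ to $-a$. When costs are low, a binding dividend
restriction reduces this allowance, and $\hat b$ is the payout barrier at which
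it is used up.

Translation relies on constant coefficients. A natural question is whether a
different family of solutions gives an equally short proof for other
diffusions.

\section{Appendix}\label{appendix}

\textbf{End of the proof of Lemma \ref{levels}.} The function $\log p$ is
strictly convex, since
\[
p(y)p''(y)-p'(y)^2=-r_1r_2(r_1-r_2)^2e^{(r_1+r_2)y}>0.
\]
Let $b^{**}\le y<b^*$. The points $y$ and $b^*-y$ lie in $(0,b^*)$ and have sum
$b^*$, so strict convexity gives $p(y)p(b^*-y)<p(0)p(b^*)$. Also
$p(b^*-y)\ge p(b^*-b^{**})=kp(b^*)$. Hence $kp(y)<p(0)$, and $y$ does not solve
\eqref{b3}. \qed

\medskip\noindent
\textbf{Proof of the last claim in Remark \ref{rem-adm}.} Let costs be high and
$x=b_r>b^*$. The strategy of Theorem \ref{main} has value $g(b_r)$, with $a=0$
and $c=b_r$ in \eqref{g}. Instead, pay $b_r-b^*$ at time zero and then reflect
at $b_r$. This satisfies the first requirement in \eqref{payout} but not the
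second. Its value is $b_r-b^*+g(b^*)$, which exceeds $g(b_r)$ because
$g'=p/p(b_r)<1$ on $[b^*,b_r)$. \qed

\end{document}
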